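**A SHARP COMPLEXITY THRESHOLD IN THE EXTENDED CLASS OF NONLINEAR CONJUGATE GRADIENT METHODS**

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Yuan extended the convex combinations of the FR and DY methods to a class with an arbitrary real parameter $\lambda$. We study how fast its members can be made by choosing the stepsizes, with no restart and no change of formula. Let the objective be bounded below with a Lipschitz gradient, and impose the strong Wolfe conditions with curvature parameter $\sigma$. If $|\lambda|\sigma>1$, a simple choice of steps gives $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations, which is optimal. If $|\lambda|\sigma<1$, there is a smooth nonconvex function of $O(\epsilon^{-2})$ variables on which no admissible sequence of steps does so within $\exp(c\epsilon^{-2})$ iterations. The exponential bound also covers the whole parameter region of Dai and Yuan, and every $|\lambda|\le1$ under the weak Wolfe conditions. Thus Wolfe steps can give polynomial complexity exactly when $|\lambda|>1$. For $\lambda>1$, a line search that uses the condition number also attains the accelerated rate, after an initial phase, on strongly convex functions with Lipschitz Hessian.

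Key words: conjugate gradient, line search, worst-case complexity.

AMS classifications: 65K05, 90C30, 90C60.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

Dai and Yuan [4] studied the formula

$$\beta_k=\frac{\|g_k\|^2}{\lambda\|g_{k-1}\|^2+(1-\lambda)d_{k-1}^T(g_k-g_{k-1})} \tag{1.4}$$

for all real $\lambda$. It gives the Fletcher–Reeves (FR) method at $\lambda=1$ and the Dai–Yuan (DY) method at $\lambda=0$. The stepsizes $\alpha_k>0$ obey

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.5}$$

$$-\sigma_2\le l_k\le\sigma_1,\qquad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}, \tag{1.6}$$

with $0<\delta<\sigma_1<1$ and $0<\sigma_2\le+\infty$. The cases $\sigma_2=\sigma_1$ and $\sigma_2=+\infty$ are the strong and weak Wolfe conditions. Extending Al-Baali's theorem on the FR method [1], they proved descent and $\liminf\|g_k\|=0$ when

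$$\sigma_1-1\le(\sigma_1+\sigma_2)\lambda\le1. \tag{1.7}$$

This leaves open whether the new values of $\lambda$ have any advantage over the classical ones. Little is known about the speed of either. Powell [11] observed that the FR method can take long runs of tiny steps, and the survey [13] reports no convergence rate for it. Das Gupta et al. [5] gave a nonasymptotic bound for it with exact searches on strongly convex functions. Bounds of order $\epsilon^{-2}$ for nonconvex functions have been obtained for conjugate gradient methods with restart tests [3, 10], and an accelerated rate by switching to Nesterov's method [7].

We show that the extension has an exponential advantage, but only where (1.7) fails. If $|\lambda|\sigma_1>1$, steps that stop well short of the line minimizer give the optimal complexity $O(\epsilon^{-2})$. In the other direction, put

$$\bar\sigma=\max\{\sigma_1,\ \min\{\sigma_2,1-2\delta\}\}<1. \tag{1.8}$$

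If $|\lambda|\bar\sigma<1$, a single function makes every sequence of steps satisfying (1.5)–(1.6) exponentially slow. This holds even if the steps are chosen with full knowledge of $f$. It applies whenever $|\lambda|\le1$ or (1.7) holds.

Section 2 collects the recurrences that we need. Section 3 proves both bounds. Section 4 obtains an accelerated rate for $\lambda>1$ on strongly convex functions with Lipschitz Hessian, and Section 5 discusses the results.

## 2. Preliminaries

We suppose that $g_k\ne0$. The method is said to break down, and it stops, if $\beta_k$ is undefined or $d_k$ is not a descent direction. The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants that depend only on $\lambda,\delta,\sigma_1,\sigma_2$.

**Assumption 2.1** *The gradient of $f$ is Lipschitz continuous on $R^n$ with constant $L$, and $f(x_1)-f^*\le\Delta$, where $f^*=\inf f$.*

As in [4], let $\phi_k=\lambda\|g_k\|^2-(1-\lambda)g_k^Td_k$. With $p_0=0$, define

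$$p_k=\frac{d_k}{\phi_k},\quad r_k=-g_k^Tp_k,\quad u_k=-g_k^Tp_{k-1},\quad w_k=1+(\lambda-1)u_k. \tag{2.1}$$

Then $r_1=w_1=1$ and $u_{k+1}=l_kr_k$. In these variables the fractional recurrence (3.3) of [4] becomes linear.

**Lemma 2.2** *The scalar $\beta_k$ is defined if and only if $w_k\neq0$. In that case*

$$p_k=p_{k-1}-w_k\frac{g_k}{\|g_k\|^2},\qquad r_k=u_k+w_k=1+\lambda l_{k-1}r_{k-1}, \tag{2.2}$$

$$\|p_k\|^2=\|p_{k-1}\|^2+\frac{r_k^2-u_k^2}{\|g_k\|^2}, \tag{2.3}$$

*and $d_k$ is a descent direction if and only if $r_kw_k>0$.*

**Proof** Suppose inductively that $\phi_{k-1}\ne0$. The denominator of (1.4) equals $\phi_{k-1}+(1-\lambda)g_k^Td_{k-1}=\phi_{k-1}w_k$. Hence $d_k=-g_k+\|g_k\|^2p_{k-1}/w_k$, and

$$-g_k^Td_k=\|g_k\|^2(u_k+w_k)/w_k,\qquad \phi_k=\|g_k\|^2/w_k.$$

These relations give (2.2) and the descent criterion. Squaring the first equation of (2.2) gives (2.3). □

Write

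$$t_k=\frac{\|d_k\|^2}{(g_k^Td_k)^2}=\frac{\|p_k\|^2}{r_k^2},\qquad \bar g_k=\min_{j\le k}\|g_j\|.$$

The next lemma is standard.

**Lemma 2.3** *Let Assumption 2.1 hold and let $d_k$ be a descent direction. For each $\ell\in[\delta,\sigma_1]$ there is a smallest $\alpha_k>0$ with $l_k=\ell$, and it satisfies (1.5)–(1.6). Every step satisfying (1.5)–(1.6) has*

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma_1)}{Lt_k}. \tag{2.4}$$

**Proof** Since $f$ is bounded below, the slope along $d_k$ reaches $\ell g_k^Td_k$. Until then it is below $\delta g_k^Td_k$, which gives (1.5). Next, (1.6) implies $L\alpha_k\|d_k\|^2\ge(1-\sigma_1)|g_k^Td_k|$. Substituting this into (1.5) gives (2.4). □

**Lemma 2.4** *Let $0<\bar l<1$, $|\lambda|\bar l<1$ and $\bar r=(1-|\lambda|\bar l)^{-1}$. Suppose that (2.2) holds with $|l_k|\le\bar l$, and that $|r_k|\le\bar r$ initially. Then $|r_k|\le\bar r$ throughout. Further, there is $n_0$, depending only on $\lambda$ and $\bar l$, such that any $n_0$ consecutive terms $r_k-u_{k+1}$ have sum at least $1$.*

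**Proof** The bound on $r_k$ follows by induction. Since $r_k-u_{k+1}=w_{k+1}+r_k-r_{k+1}$, it suffices to show that sums of consecutive $w_k$ grow at least linearly.

If $\lambda\ge1$ or $\lambda<-1$, this follows from

$$w_k=\frac{\lambda-1}{2\lambda}(2r_k-1)+\frac{\lambda+1}{2\lambda},\qquad 2r_k-1=r_k^2-\lambda^2u_k^2\ge r_k^2-r_{k-1}^2.$$

If $-1\le\lambda<1$, it follows from $|r_k|+|r_{k-1}|\ge1$ and

$$2w_k\ge2w_k-(1+\lambda)w_k^2=(1-\lambda)(r_k^2-u_k^2)\ge(1-\lambda)(r_k^2-\bar l^{\,2}r_{k-1}^2).\qquad□$$

## 3. Complexity properties

If $|\lambda l_k|$ stays above a constant larger than one, then $|r_k|$ can grow geometrically, and the influence of old gradients fades. We treat this case first.

**Theorem 3.1** *Let Assumption 2.1 hold, and let $0<\sigma_0\le\sigma_1$ and $\theta=|\lambda|\sigma_0>1$. Consider the method (1.2)–(1.4) with any steps satisfying (1.5) and $\sigma_0\le l_k\le\sigma_1$. Such steps exist, the method does not break down, and*

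$$f(x_k)-f(x_{k+1})\ge\frac{c_0}{L}\,\bar g_k^{\,2},\qquad c_0=\tfrac14\delta(1-\sigma_1)(1-\theta^{-2})^3. \tag{3.1}$$

*Hence $\bar g_N^{\,2}\le L\Delta/(c_0N)$. If also $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$ and some $\mu>0$, then*

$$f(x_{k+1})-f^*\le(1-2c_0\mu/L)(f(x_k)-f^*). \tag{3.2}$$

**Proof** If $\lambda>1$, induction gives $u_k\ge0$, $w_k\ge1$ and $r_{k+1}\ge\theta r_k>0$. So all directions are descent directions.

Now let $\lambda<-1$. If $r_k\ge1$, then $u_{k+1}>0$ and $w_{k+1}<r_{k+1}\le1-\theta<0$. If $r_k\le1-\theta$, then $u_{k+1}<0$ and $w_{k+1}>r_{k+1}>1$. These two cases alternate, and both give descent. With $r^*=(1+\theta)^{-1}$, we have in both cases

$$|r_{k+1}-r^*|\ge\theta|r_k-r^*|,\qquad \tfrac12|r_k|\le|r_k-r^*|\le\frac{|r_k|}{1-\theta^{-2}}.$$

For either sign of $\lambda$, therefore, $|r_j|\le2(1-\theta^{-2})^{-1}\theta^{j-k}|r_k|$ when $j\le k$. By (2.3),

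$$t_k\le\sum_{j\le k}\frac{r_j^2}{r_k^2\|g_j\|^2}\le\frac{4}{(1-\theta^{-2})^3\,\bar g_k^{\,2}}.$$

Lemma 2.3 gives the existence of the steps and (3.1). Summation gives the bound on $\bar g_N$. Under the last hypothesis, monotonicity gives $\bar g_k^{\,2}\ge2\mu(f(x_k)-f^*)$, and (3.2) follows. □

The estimate of $t_k$ used only $l_k\ge\sigma_0$. So the same bounds hold, with another constant, for the explicit step $\alpha_k=(1-\sigma_0)|g_k^Td_k|/(L\|d_k\|^2)$, which is of the type used in [12]. That version needs one gradient evaluation per iteration.

We turn to the case $|\lambda|\bar\sigma<1$, and fix $\bar l\in(\bar\sigma,1)$ with $|\lambda|\bar l<1$. The idea is as follows. When $r_k$ is bounded and $p_k$ is long, the iterates creep along geodesics of the level surfaces, whatever steps are chosen. In a round bowl they circle with constant angular momentum and slowly sink. Before they approach the bottom, we open a passage to a wider and lower bowl. Each passage multiplies the angular momentum by a fixed factor. By (2.3), this can happen only logarithmically often.

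One passage is described by a function on $R^4$. Write $x=(\xi,z)\in R^3\times R$ and $\rho=\|\xi\|$. Let $G=\rho^2/2+\psi$ be a fixed smooth function, where the first and second derivatives of $\psi$ have norm at most $1/10$ and the third derivative is bounded.

A *run on $G$* is a finite or infinite sequence $(x_k,p_k)$ with the following properties, where $g=\nabla G$ and $r_k,u_k,w_k$ are as in (2.1).

- The first term is arbitrary, subject to $|r_k|\le\bar r$.
- Each step $x_{k+1}=x_k+a_kp_k$ is a descent step satisfying (1.5)–(1.6).
- The vectors $p_k$ are updated by (2.2).

Let $v_k$ be the component of $p_k$ orthogonal to $g_k$, and put $h_k=1/\|v_k\|$ and $\tau_k=h_kv_k$. We call $(x_k,\tau_k)$ the state. The unit speed geodesics of the level surfaces of $G$ solve

$$x'=\tau,\qquad \tau'=-\frac{\tau^T\nabla^2G\,\tau}{\|g\|^2}\,g. \tag{3.3}$$

**Lemma 3.2** *Consider a run on $G$ whose first $h_k$ is sufficiently small. As long as its states satisfy*

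$$1/2\le\rho\le2,\qquad|\tau_z|\le1/2, \tag{3.4}$$

*the following hold, where $O(\cdot)$ may depend on $G$.*

*(i) $|l_k|\le\bar l$ and $|r_k|\le\bar r$.*

*(ii) $0\le\log(h_k/h_{k+1})\le C_0(G(x_k)-G(x_{k+1}))$, where $C_0$ depends only on $\delta$ and $\sigma_1$.*

*(iii) Every sum $a_k+\dots+a_j$ is at least $-O(h_k^2)$.*

*(iv) Fix a compact family of geodesic arcs in the interior of (3.4). If $(x_k,\tau_k)$ is within $o(1)$ of the initial state of one of them, then the run, unless it stops, follows that arc to its end within $o(1)$, uniformly as $h_k\to0$.*

**Proof** Suppose that $|r_k|\le\bar r$, and write $h=h_k$. Then $e=p_k/\|p_k\|=\tau_k+O(h)$. The function $\chi(s)=G(x_k+se)$ has $\chi''\ge1/2$ on the whole line, and $\chi'(0)=-r_k/\|p_k\|$. So any step $se=a_kp_k$ that does not increase $G$ satisfies

$$|s|\le4|\chi'(0)|=O(h),\qquad a_k=O(h^2). \tag{3.5}$$

The trapezoidal rule gives $\chi(s)-\chi(0)=\frac12s\chi'(0)(1+l_k+O(h))$. Hence (1.5) implies $l_k\ge-(1-2\delta)-O(h)$. With (1.6) and induction, this proves (i).

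Next,

$$v_k=p_k+r_k\frac{g_k}{\|g_k\|^2},\qquad v_{k+1}=p_k+u_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{3.6}$$

Since $g_{k+1}=g_k+O(h)$ and $\|g_k\|\ge1/3$,

$$\|v_{k+1}\|^2-\|v_k\|^2=r_k^2\Big(\frac1{\|g_k\|^2}-\frac{l_k^2}{\|g_{k+1}\|^2}\Big)\in[0,\,9r_k^2].$$

Comparing this with (2.4) proves (ii).

Put $s_k=(r_k-u_{k+1})h/(\tau_k^T\nabla^2G(x_k)\tau_k)$. From $\chi'(s)-\chi'(0)=(r_k-u_{k+1})/\|p_k\|$ we get $s=s_k+O(h^2)$. By (3.6),

$$\tau_{k+1}=\tau_k-(r_k-u_{k+1})h\,g_k/\|g_k\|^2+O(h^2).$$

Thus one iteration agrees, up to $O(h^2)$, with the flow of (3.3) for the signed time $s_k$.

Over $n_0$ iterations, $h_k$ and $\tau_k^T\nabla^2G\,\tau_k$ change by relative amounts $O(h)$. By Lemma 2.4, the $s_k$ in such a block have sum at least $ch$, and the $a_k$ have positive sum. This proves (iii).

It also shows that the accumulated time never falls by more than $O(h)$, and reaches any fixed value in $O(1/h)$ iterations. The flow is Lipschitz for bounded times near the given arcs, so the local errors add up to $O(h)$. This proves (iv). □

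We now specify $G$, using three smooth functions of one variable.

- $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$.
- $H$ is constant on $(-\infty,-2]$ and zero on $[2,\infty)$. Also $H(0)=1$, $H'(0)=0$, and $H'<0$ elsewhere in $(-2,2)$.
- $E$ takes values in $[0,1]$, is supported in $[3,4]$, and is not identically zero.

Let $\Theta(z',z)=S(2z'-2)\,S((1-z)/2)$, which vanishes unless $z'>1>z$. Split $\xi=(\hat\xi,\zeta)\in R^2\times R$, and split $p$ and $\tau$ likewise. For small positive $\eta,\nu,\eta'$, define

$$G=\tfrac12\rho^2+\eta H(z)+\eta'(1+\sin\zeta)E(z)+\nu S(1-\rho^2)\,[\Theta(2,z)+\Theta(z,0)]. \tag{3.7}$$

Below, $|a\wedge b|$ denotes the area of the parallelogram spanned by $a$ and $b$.

**Lemma 3.3** *One can choose $\eta,\nu,E,\eta'$ and constants $c_1,J_*>0$, with $\nu\le\eta H(3/2)$, so that the following holds. Let a run on $G$ start with*

$$1<\rho\le3/2,\qquad \zeta=z=p_\zeta=p_z=0,\qquad J=|\xi\wedge p_\xi|\ge J_*.$$

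*Up to its first iterate with $z\ge6$, the run satisfies (3.4) and $h_k\le2/J$, and $\rho>1$ whenever $z\ge1$. If that iterate is reached, then it has*

$$1<\rho\le3/2,\qquad 0<p_z\le2J,\qquad|\xi\wedge p_\xi|\ge(1+c_1)J.$$

**Proof** The choices are made in the order $\eta,\nu,E,\eta',J_*$, with $2\eta'\le\nu$. Since $G$ is invariant under rotations of $\hat\xi$, the quantity $|\hat\xi\wedge\hat p|$ stays equal to $J$. Hence $\gamma=|\hat\xi\wedge\hat\tau|$ equals $Jh_k$ along the run. It is constant along geodesics, and $\gamma\le\rho\|\tau_\xi\|$.

*Step 1: circling.* While $\rho>1$, the gradient is $(\hat\xi,0,0)$, so the run stays in the $\hat\xi$-plane and $\rho$ decreases. Put $G_0=1/2+\eta$. At the first iterate with $\rho\le1$, we have $G_0-O(h_k)\le G\le G_0$ and $1-O(h_k)\le\gamma\le1$.

*Step 2: entering the passage.* Continue until first $z\ge5/2$ or $G\le G_0-\nu$. By Lemma 3.2(ii), the states remain in the compact set $\Omega$ of unit tangent states with

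$$\zeta=\tau_\zeta=0,\quad z\le3,\quad G_0-2\nu\le G\le G_0,\quad 1-C_1\nu\le\gamma\le1,$$

where $C_1=2C_0+1$. We need three facts, valid for small $\eta$ and $\nu\ll\eta$.

First, $\gamma\le\rho\le\sqrt{1+2\eta}$ and $\|\tau_\xi\|\ge\gamma/\rho$. So $\Omega$, and all geodesics starting in it, lie in the interior of (3.4). This justifies the use of Lemma 3.2 by induction.

Second, $\eta H(z)\le G_0-\gamma^2/2\le\eta+C_1\nu$, so $z>-1$ in $\Omega$.

Third, if $G\ge G_0-2\nu$ and $z\ge1$, then $\rho^2/2\ge1/2+\eta(1-H(1))-4\nu$. So $\rho\ge1+c_2$ for some $c_2>0$.

In the part of $\Omega$ where $z\ge2$, it follows that $g=(\hat\xi,0,0)$ and $|\tau_z|=(1-\gamma^2/\rho^2)^{1/2}\ge c_3>0$. There $p_z$ is constant. By Lemma 3.2(iii), the run can cross from $z=2$ to $z=5/2$ only with $p_z>0$.

Consequently, as $J\to\infty$, the last state of this step is within $o(1)$ of the compact set $\mathcal K\subset\Omega$ on which

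$$(G=G_0-\nu,\ z\le5/2)\qquad\text{or}\qquad(z=5/2,\ \tau_z>0).$$

*Step 3: geodesics from $\mathcal K$.* For $\zeta=0$ and $-1\le z\le3$, the level $G=G_0-\nu$ is a surface of revolution. On it, $\partial G/\partial z<0$ for $z<2$. Indeed, the last term of (3.7) is nonincreasing in $z$ for $z\le1$, and it vanishes for $z\ge1$ because $\rho>1$ there. At $z=0$, where $H'=0$, we have $\rho<1$, so that term is strictly decreasing.

Let $b$ be arclength along a meridian, increasing with $z$. Clairaut's relation gives

$$(b')^2=1-\gamma^2/\rho^2,\qquad b''=\gamma^2\rho^{-3}\,d\rho/db\ge0.$$

Here $b''$ is bounded away from zero for $-1\le z\le1$, and $|b'|$ is bounded away from zero for $z\ge1$. Hence every geodesic from $\mathcal K$ reaches $z=5/2$ with $\tau_z\ge c_3$ in uniformly bounded time.

If $\eta'=0$, the geodesic continues as a helix with $\zeta=0$ and angular speed $\omega\in[1/2,1]$. For small $\eta'$, equation (3.3) gives $\zeta=\eta'y+O(\eta'^2)$, with the same expansion for the derivative, where

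$$y''+\omega^2y=-\omega^2E(z(t))$$

and $y$ is initially zero. Choose $E$ with support in $[3,3+c_3]$. The forcing then lasts for time at most $1$, so $|\int e^{i\omega t}E(z(t))\,dt|$ has a positive lower bound.

Now fix $\eta'$ small. Every geodesic from $\mathcal K$ then reaches $z=7$, and for $5\le z\le7$ both $\tau_z$ and $\zeta^2+\tau_\zeta^2$ have positive lower bounds. Since $|\hat\xi\wedge\hat\tau|=\gamma$ is close to one, we obtain there

$$|\xi\wedge\tau_\xi|^2=\gamma^2+\|\zeta\hat\tau-\tau_\zeta\hat\xi\|^2\ge(1+2c_1)^2\gamma^2$$

for some $c_1>0$.

For large $J$, Lemma 3.2(iv) transfers these conclusions to the run. At its first iterate with $z\ge6$, the gradient is $(\xi,0)$. Hence $p_z=J\tau_z/\gamma$ and $|\xi\wedge p_\xi|=J|\xi\wedge\tau_\xi|/\gamma$, and the lemma follows. □

**Theorem 3.4** *Suppose that $|\lambda|\bar\sigma<1$. There is $c>0$ with the following property. Whenever $L\Delta/\epsilon^2\ge1/c$, there are $n=O(L\Delta/\epsilon^2)$, a function $f\in C^\infty(R^n)$ and a point $x_1$ satisfying Assumption 2.1, such that for every choice of steps satisfying (1.5)–(1.6), all iterates of (1.2)–(1.4) with*

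$$k\le\exp(cL\Delta/\epsilon^2)$$

*have $\|g_k\|>\epsilon$.*

**Proof** *The function.* We chain $m$ passages. Take variables $\xi=(\xi_{-1},\xi_0,\dots,\xi_m)$ and $z=(z_1,\dots,z_m)$, and constants $z_0=2$, $z_{m+1}=0$. Let $T$ be smooth and nondecreasing, with $T(t)=t$ for $t\le1$ and $T$ constant for $t\ge2$. Define

$$F=\tfrac12\|\xi\|^2+\sum_{j=1}^m\big[\eta H(z_j)+\eta'(1+\sin\xi_j)E(z_j)\big]+\nu S(1-\|\xi\|^2)\,T(\Sigma), \tag{3.8}$$

where $\Sigma=\sum_{j=1}^{m+1}\Theta(z_{j-1},z_j)$.

Clearly $F\ge0$. Its Hessian is bounded independently of $m$. Indeed, the middle sum has a block diagonal Hessian, and $\Sigma$ has a tridiagonal one. Also, $\Theta$ is nonnegative with bounded Hessian, so $\|\nabla\Theta\|^2\le C\Theta$. Hence $\|\nabla\Sigma\|^2\le C\Sigma$, which is bounded wherever $\Sigma\le2$.

*The start.* Let $e_{-1},e_0$ be the first two coordinate vectors, let $\epsilon_0>0$ be a small constant, and put $x_1=\frac54e_{-1}-\epsilon_0e_0$. Set

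$$f=F-\tfrac54(\xi_{-1}-\tfrac54)\,\varphi,$$

where $\varphi$ is a smooth radial cutoff that equals $1$ near $x_1$ and is supported in a small ball about $x_1$.

Then $g_1=-\epsilon_0e_0$, and $f=F$ on the first search line. The first step decreases $f$ by at least $\delta(1-\sigma_1)\epsilon_0^2$. Choose the radius of the ball, independently of $m$, so that $f$ varies by less than this amount on it. No later iterate lies in the ball. We may therefore replace $f$ by $F$, starting from $p_1=e_0/\epsilon_0$ and $r_1=1$. The initial angular momentum is $J_1=5/(4\epsilon_0)$.

*The stages.* Stage $j$ lasts until $z_j\ge6$. During it, call $z_1,\dots,z_{j-1}$ the *spent* coordinates. We claim that at its start:

- $1<\|\xi\|\le3/2$, and $J_j=|\xi\wedge p_\xi|\ge(1+c_1)J_{j-1}$ if $j>1$;
- the components $\xi_i,z_i$ of both $x$ and $p$ vanish for $i\ge j$;
- each spent coordinate is at least $5$, and its component of $p$ lies in $(0,2J_j]$.

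This is true for $j=1$. Assume it for $j$, and let $\Pi$ be the plane spanned by $\xi$ and $p_\xi$ at the start. Identify $\Pi$, together with the $\xi_j$ and $z_j$ axes, with the space $R^4$ of (3.7). On the sum of this space and the spent axes,

$$F\ge G+(m-j)\eta, \tag{3.9}$$

with equality if all spent coordinates exceed $4$. If $z_{j-1}\ge3/2$, inequality (3.9) holds because the spent terms are nonnegative and $T$ is monotone. Otherwise it holds because $\eta H(z_{j-1})\ge\nu$. Moreover, $\nabla F=\nabla G$ at those points of this subspace where the spent coordinates exceed $4$ and either $z_j\le1$ or $\|\xi\|>1$.

We show by induction that the projection onto $R^4$ is a run on $G$. By (3.9), the next step does not increase $G$. By (3.5), it therefore moves each spent coordinate by $O(1/J_j)$. So equality holds in (3.9) near the new iterate, and the step satisfies (1.5)–(1.6) for $G$. Lemma 3.3 then shows that $\nabla F=\nabla G$ at the new iterate.

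The spent components of $p$ stay constant and positive. By Lemma 3.2(iii), a spent coordinate loses at most $O(1/J_j)$ during stage $j$. The sum of these losses over all stages is less than $1$ if $\epsilon_0$ is small. Each such coordinate was at least $6$ when it became spent, so it stays at least $5$. This completes the induction, and Lemma 3.3 gives the claim for $j+1$.

*The count.* Until stage $m$ ends, all iterates after the first have $\|g_k\|\ge1/3$ and $|r_k|\le\bar r$. This includes the cases of a breakdown and of a stage that never ends. By (2.3), $\|p_k\|^2\le\epsilon_0^{-2}+Ck$. If stage $m$ ends at iteration $k$, then $2\|p_k\|\ge(1+c_1)^mJ_1$. So for large $m$, all iterates with $k\le e^{cm}$ have $\|g_k\|\ge\epsilon_0$.

The gradient of $f$ has a Lipschitz constant $L_0$ independent of $m$, and $f(x_1)-\inf f\le m+2$. The method and (1.5)–(1.6) are invariant when $f$ is replaced by $Af(\cdot/B)$. Take

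$$A=\frac{4L_0\epsilon^2}{\epsilon_0^2L},\qquad B=\frac{A\epsilon_0}{2\epsilon},\qquad m=\lfloor\Delta/A\rfloor-2.$$

The scaled function satisfies Assumption 2.1, and the gradient norms in question are at least $2\epsilon$. □

Carmon et al. [2] proved that any method with $x_{k+1}\in x_1+\mathrm{span}\{g_1,\dots,g_k\}$ needs $\Omega(L\Delta/\epsilon^2)$ iterations to reach $\|g_k\|\le\epsilon$ on some function satisfying Assumption 2.1. Their function also releases its coordinates one at a time. Together with their bound, our two theorems give the following classification.

**Theorem 3.5** *Consider the number of iterations that (1.2)–(1.4) needs to reach $\|g_k\|\le\epsilon$, for the best steps satisfying (1.5)–(1.6), on the worst function satisfying Assumption 2.1 in any dimension. Let $L\Delta/\epsilon^2$ be large.*

*(i) If $\sigma_1=\sigma_2=\sigma$, this number is $\Theta(L\Delta/\epsilon^2)$ when $|\lambda|\sigma>1$, and at least $\exp(cL\Delta/\epsilon^2)$ when $|\lambda|\sigma<1$.*

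*(ii) Under (1.7), it is $\exp(\Theta(L\Delta/\epsilon^2))$.*

*(iii) It is polynomial in $1/\epsilon$ for some choice of $\delta,\sigma_1,\sigma_2$ if and only if $|\lambda|>1$.*

**Proof** Only the upper bound in (ii) remains. Under (1.7) there is no breakdown, by Theorem 3.3 of [4], and $|\lambda l_k|$ is bounded by a constant less than one. So $|r_k|\le C$ and $|r_k|+|r_{k+1}|\ge1$. If $\bar g_N>\epsilon$, then (2.3) gives $\|p_k\|^2\le Ck/\epsilon^2$ for $k\le N$. By (2.4),

$$L\Delta/\epsilon^2\ge c\sum_{k\le N}r_k^2/k\ge c\log N.\qquad□$$

## 4. An accelerated rate

The bound (3.2) is of the same order as that of steepest descent. For $\lambda>1$ the line search can do better, since it can also hold $r_k$ constant.

Let $\theta=\lambda\sigma_1>1$ and $\delta\le1/(2\lambda)$, and let $K\ge1$ be an integer. Using the steps of Lemma 2.3, repeat the following cycle.

(a) Take $l_k=\sigma_1$, until at least $K$ such steps have been made in this cycle and the current direction satisfies $\|g_k\|^2t_k\le\theta/(\theta-1)$.

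(b) Take $l_k=(1-1/r_k)/\lambda$ for the next $K$ steps.

The directions are still given by (1.3)–(1.4) throughout.

**Theorem 4.1** *Under Assumption 2.1, this method does not break down, its steps satisfy (1.5)–(1.6), and $\bar g_N^{\,2}\le CL\Delta/N$ with $C$ independent of $K$.*

*Suppose in addition that $f$ is $\mu$-strongly convex with $M$-Lipschitz Hessian. Put $\kappa=L/\mu$ and $K=\lceil\sqrt\kappa\,\rceil$. Then, for $0<\epsilon\le\Delta$, we have $f(x_k)-f^*\le\epsilon$ after at most*

$$C\sqrt\kappa\,\log\frac{2\Delta}{\epsilon}+C\kappa\log\Big(1+\frac{\kappa^2M^2\Delta}{\mu^3}\Big) \tag{4.1}$$

*iterations.*

**Proof** *The general bound.* A step (a) gives $r_{k+1}=1+\theta r_k$, and a step (b) gives $r_{k+1}=r_k$. Thus $r_k>2$ for $k\ge2$, all prescribed ratios lie in $[\delta,\sigma_1]$, and $w_k\ge1$. So the method is well defined.

By (2.3), $t_{k+1}\le t_k+\|g_{k+1}\|^{-2}$ after a step (b), while after a step (a),

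$$t_{k+1}\le\theta^{-2}t_k+\|g_{k+1}\|^{-2}. \tag{4.2}$$

At the end of (b), therefore, $t_k\bar g_k^{\,2}\le K+\theta/(\theta-1)$. It follows that $t_k\bar g_k^{\,2}\le C$ at every step (a) of the first cycle, and at every later step (a) preceded by $\lfloor K/2\rfloor$ others in its cycle. These steps make up at least a quarter of the first $N$ steps, for every $N$. Each decreases $f$ by at least $c\bar g_k^{\,2}/L$, which proves the first assertion.

*The length of a cycle.* Assume now the additional hypotheses, and write $e_k=f(x_k)-f^*$. Then $2\mu e_k\le\|g_k\|^2\le2Le_k$. As in (3.2), the error falls to $e_*=\mu^3/(M^2K^4)$ within $C+C\kappa\log(1+\Delta/e_*)$ iterations.

After $K$ steps (a), we have $t_k\le C/(\mu e_k)$. If the test in (a) fails at an index $j>k$, then (4.2) gives $t_j<t_{j-1}/\theta$. But $t_j\ge\|g_j\|^{-2}\ge1/(2Le_k)$. So a cycle has at most $2K+C\log(2\kappa)\le CK$ steps.

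It remains to prove that a phase (b) starting with error at most $e_*$ reduces the error by a fixed factor. Renumber its iterates $0,\dots,K$. We may assume $e_K\ge e_0/2$.

*A lower bound for the steps.* Let $\ell$ be the constant ratio of this phase, and put $s=1-\ell\ge1-1/\lambda$, $q_k=p_k/r_k$ and $b_k=s/\|g_k\|^2$. Write $x_{k+1}=x_k+a_kq_k$, and let $A_k$ be the mean Hessian on this step. Then

$$g_{k+1}=g_k+a_kA_kq_k,\qquad q_{k+1}=q_k-b_{k+1}g_{k+1},$$

$$g_k^Tq_k=-1,\qquad g_{k+1}^Tq_k=-\ell,\qquad a_kq_k^TA_kq_k=s.$$

We use a resolvent expression modelled on the generating functions for the integrals of ellipsoidal billiards [8]. For $0\preceq A\preceq LI$, put $R=(3LI-A)^{-1}$ and

$$U=g^TRg,\quad W=q^TARq,\quad Z=3L\,g^TRq+\tfrac{1+\ell}2,\quad \mathcal I(g,q,A)=3LUW-Z^2.$$

Since $3LR=I+AR$, we have $Z=g^TARq-s/2$ if $g^Tq=-1$, and $Z=g^TARq+s/2$ if $g^Tq=-\ell$. With $A=A_k$, the update of $g$ leaves $W$ fixed and gives

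$$U\to U+2a_kZ+3La_k^2W,\qquad Z\to Z+3La_kW.$$

The update of $q$ leaves $U$ fixed and gives

$$W\to W-2b_{k+1}Z+3Lb_{k+1}^2U,\qquad Z\to Z-3Lb_{k+1}U.$$

Both preserve $\mathcal I$. So $\mathcal I$ changes only when $A_{k-1}$ is replaced by $A_k$. By the resolvent identity and $\|g_k\|\|q_k\|\ge1$, that change is at most

$$C\|g_k\|^2\|q_k\|^2\|A_k-A_{k-1}\|/L.$$

All iterates of the phase lie within $D=(2e_0/\mu)^{1/2}$ of the minimizer $x^*$. Hence $\|A_k-A_{k-1}\|\le2MD$. Since $\mu e_0\le\|g_k\|^2\le2Le_0$, we also have $\|g_k\|^2\|q_k\|^2\le C\kappa K$. The total change is thus at most $CK^2MD/\mu$, which is bounded because $e_0\le e_*$.

Initially $\mathcal I\le\|g_0\|^2\|q_0\|^2\le C$. On the other hand, $(g^TARq)^2\le LUW$ gives

$$\mathcal I(g_k,q_k,A_k)\ge LUW-\tfrac12\ge\frac{\|g_k\|^2\,q_k^TA_kq_k}{9L}-\tfrac12.$$

Therefore $a_k\ge c\|g_k\|^2/L$ throughout the phase.

*The decrease.* Let $P=e_0-e_K$ and $Q=\sum_{k<K}\|g_k\|^{-2}$. By (1.5) and the Cauchy–Schwarz inequality,

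$$P\ge\delta\sum_{k<K}a_k\ge\frac{cK^2}{LQ}\ge\frac{c}{\mu Q}. \tag{4.3}$$

Put $q_{-1}=q_0+b_0g_0$. Then $\|q_k\|^2\le CQ$ for $-1\le k<K$. Convexity gives

$$b_ke_k\le b_kg_k^T(x_k-x^*)=q_{k-1}^T(x_k-x^*)-q_k^T(x_{k+1}-x^*)+a_k\|q_k\|^2.$$

We sum these inequalities, much as in the conjugate gradient analysis of Nemirovsky and Yudin [9], and obtain $sQe_K\le CD\sqrt Q+CQP$. By (4.3),

$$e_0/2\le e_K\le C\sqrt{e_0P}+CP.$$

So $P\ge ce_0$, which proves (4.1). □

For a quadratic function the second term of (4.1) vanishes. The first term has the optimal order in large dimension [9].

## 5. Some discussions

Condition (1.7) keeps $r_k$ bounded. This guarantees descent, but it also gives old and new gradients comparable weight in (2.3), and Theorem 3.4 shows that no Wolfe line search can make up for that.

Under the hypotheses of Theorem 3.1, descent has a different source. The ratio $-g_k^Td_k/\|g_k\|^2$ tends to $\lambda/(\lambda-1)$, and $\beta_k$ is asymptotic to the FR value divided by $\lambda l_{k-1}$. Gilbert and Nocedal [6] studied parameters bounded in modulus by the FR value. Here the bound becomes a strict contraction, produced by the inexactness of the line search alone. For example, $\lambda=2$ with $0.6\le l_k\le0.9$ has optimal complexity order, whereas exact searches turn the same formula into the FR method.

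The results have some limits. They do not cover $|\lambda|\sigma_1\le1\le|\lambda|\bar\sigma$, which for the strong Wolfe conditions is only the boundary $|\lambda|\sigma=1$. The lower bound uses a nonconvex function whose dimension grows with $1/\epsilon$. Theorem 4.1 assumes that the prescribed ratios $l_k$ are attained exactly, and its accelerated rate uses $\kappa$. The fast line searches also give up finite termination on quadratics, and we have not tested them numerically.
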